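# The Staggered Gain of Balanced Multiple Description Scalar Quantizers with Averaging Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the staggered gain of scalar $K$-description coding can be delivered to every set of $\kappa$ received descriptions, rather than on average over these sets. The source is uniform, each description has rate $R$, and the decoder averages the received descriptions. The encoder and the side codebooks are arbitrary. We take $\kappa\ge2$ and let $R$ and $K-\kappa$ tend to infinity. The full gain is attainable if and only if $\ln\binom K\kappa=o(2^R)$, and it is then attained without time sharing by a permuted $A_{K-1}$-based index assignment. If $\kappa\to\infty$, the entire gain of 3 dB is lost if and only if $2^{-R}\ln\binom K\kappa\to\infty$. If $\kappa$ is fixed, the entire gain, a factor $2-1/\kappa$, is lost as soon as $2^{-R}\ln K$ exceeds an absolute constant. For exactly balanced descriptions and $\kappa\le K/2$, the full gain is attainable if and only if $K=o(2^R)$.

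## I. Introduction

Multiple-description coding protects a signal against packet loss by sending $K$ descriptions, any subset of which yields a reconstruction. The sender does not know which packets will arrive. One therefore asks for *balanced* descriptions, whose distortion depends only on how many are received, or at least for a distortion guarantee that covers every subset of a given size.

Scalar multiple description quantizers were introduced by Vaishampayan [1]. Lattice schemes for $K$ descriptions, with a decoder that averages the received points, were developed in [2], [3]. Translating the side quantizers relative to each other gives a *staggered gain* [4]. Zhang, Klejsa and Kleijn [5] exploited this gain for every $K$, and derived from the $A_{K-1}$ lattice an optimal index assignment for uniformly translated side quantizers. Their criterion is the distortion averaged over all subsets of size $\kappa$. They observe that for $K>3$ balance calls for an additional device such as time sharing. Radulovic and Frossard [6] constructed any number of balanced scalar descriptions by modifying individual bins of uniform quantizers. To our knowledge, the distortion that balance itself must cost has not been determined.

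This paper studies that cost for a uniform source and the averaging decoder, with $\kappa\geq2$, as the rate $R$ and the number $K-\kappa$ of lost descriptions grow. The answer depends on the ratio of $\ln\binom K\kappa$ to the number $2^R$ of side levels. When the ratio tends to zero, a modification of the assignment of [5] gives every subset the performance that [5] obtains on average. For $\kappa=o(K)$ and maximal redundancy, this lowers the worst distortion of that assignment by a factor asymptotic to $\kappa$. When the ratio does not tend to zero, no quantizer retains the full gain. When it tends to infinity, no quantizer is asymptotically better than an unstaggered one. The lower bounds allow entropy coding, arbitrary codebooks and arbitrary measurable cells, while the constructions have fixed rate.

Several ingredients are known. The extreme constants $1/12$ and $1/6$ are the familiar errors of subtractive dithering and of unbiased random rounding; see [7], [8]. Parallel quantizers with equally spaced or random offsets are compared in [9]. Rounding up a random subset of prescribed size is essentially the correlated quantization of Suresh *et al.* [10]. Our union bound over subsets follows the usual proof of the restricted isometry property [11]. The main contribution is the converse. We show that any description more accurate than random rounding has an error with a substantial component in one fixed subspace, whose dimension is proportional to $2^R$. When there are many subsets, these components add coherently on one of them.

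## II. Preliminaries

Let $n=2^R\ge2$. By scaling, we take the source $X$ uniform on $[0,n]$, so that a uniform quantizer of rate $R$ has unit step. We write $\langle f,g\rangle=E f(X)g(X)$ and $\|f\|^2=\langle f,f\rangle$.

A *description* is a measurable function $\lambda:[0,n]\to\mathbb R$ with countable range such that $\lambda(X)$ has entropy at most $R$ bits. Its value is the side reconstruction point. Its error is $e(x)=\lambda(x)-x$, which we may assume to have finite norm. A *quantizer* is a $K$-tuple $(\lambda_0,\ldots,\lambda_{K-1})$ of descriptions. If the set $S$ of descriptions is received, the averaging decoder has error and distortion
$$
\bar e_S=\frac1{|S|}\sum_{i\in S}e_i,\qquad D_S=\|\bar e_S\|^2 .
$$
The quantizer is *exactly balanced* if $D_S$ depends only on $|S|$.

We use the decomposition of [3], which is the variance formula for sampling without replacement. For a set $F$ of $L>\kappa$ descriptions, the mean of $D_S$ over the $\kappa$-subsets of $F$ is
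$$
\frac{\theta_L}{L}\sum_{i\in F}\|e_i\|^2+(1-\theta_L)\|\bar e_F\|^2,
\qquad \theta_L=\frac{L-\kappa}{\kappa(L-1)} . \tag{1}
$$
For $1\le\kappa<K$ put $\theta=\theta_K$ and $k=\min(\kappa,K-\kappa)$. Then
$$
\frac1\kappa-\frac1L\le\theta_L\le\frac1\kappa,\qquad \frac k2\le\theta\kappa^2\le k,\qquad \theta K^2\ge K-\kappa. \tag{2}
$$
The quantities of interest are
$$
\rho=\frac{12}{\theta}\,\inf\,\max_{|S|=\kappa}D_S,\qquad \Lambda=\ln\binom K\kappa,\qquad \tau=\frac{\Lambda}{n},
$$
where the infimum is over all quantizers. We define $\rho_{\rm bal}$ in the same way, with the infimum over exactly balanced quantizers. We will see that, asymptotically, the value $1$ corresponds to the mean performance of staggered quantizers and the value $2-\theta$ to the best unstaggered performance. The factor $2-\theta$ is thus the staggered gain at a decoder of $\kappa$ descriptions.

## III. Index Assignment

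We first recall the assignment of [5] and measure its imbalance. We then remove the imbalance by permutations. Finally we give two assignments for the case of very many descriptions.

### A. The $A_{K-1}$-based Assignment

Let $\Delta=K\zeta$. The side quantizers of [5] are
$$
\mathcal A_i=\Delta\mathbb Z+(2i-K+1)\zeta/2,\qquad i=0,\ldots,K-1 .
$$
Each cell of the reference quantizer $\zeta\mathbb Z$ is divided into $M$ equal central cells. Among the tuples of $\mathcal A_0\times\cdots\times\mathcal A_{K-1}$ whose centroid is the reference point, the $M$ with the least sum of squared deviations from the centroid label these cells. The resulting errors $u_0,\ldots,u_{K-1}$ have period $\Delta$. Let $\bar D_\kappa$ be the distortion over one period, averaged over all $\kappa$-subsets. Since $\|u_i\|^2\ge\Delta^2/12$, (1) gives $\bar D_\kappa\ge\theta\Delta^2/12$.

The errors satisfy
$$
|u_i|\le2M\Delta,\qquad \Big|\sum_i u_i\Big|\le\Delta/2 . \tag{3}
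$$
The second bound is the centroid condition. For the first, note that the side points nearest to a reference point have that point as their centroid. Moving the lowest of them up by $t\Delta$ and the highest down by $t\Delta$, for $t=0,\ldots,M-1$, gives $M$ admissible tuples whose cost exceeds the minimum by at most $2M^2\Delta^2$. No coordinate can cost less than at its nearest point. Hence every selected coordinate is within $(2M^2+1/4)^{1/2}\Delta\le3M\Delta/2$ of the centroid, which is within $\Delta/4$ of $x$.

For $M=1$, each description rounds $x$ to the nearest point of $\mathcal A_i$, and
$$
\bar D_\kappa=\frac{\Delta^2}{12}\Big(\theta+\frac{1-\theta}{K^2}\Big),\qquad
\|u_i-u_j\|^2=\Delta^2\,\frac{|i-j|}{K}\Big(1-\frac{|i-j|}K\Big). \tag{4}
$$
For $S=\{0,\ldots,\kappa-1\}$ it follows that
$$
D_S=\frac{\Delta^2}{12}-\frac1{2\kappa^2}\sum_{i,j\in S}\|u_i-u_j\|^2\ge\frac{\Delta^2}{12}\Big(1-\frac{2\kappa}K\Big).
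$$
Thus, when $\kappa=o(K)$, the average of $\kappa$ neighboring descriptions is asymptotically no better than one description, although $\bar D_\kappa\sim\Delta^2/(12\kappa)$.

### B. Construction of a Permuted Labeling Function

Choose positive integers $q,m$ with $q(m+4M+1)\le n$, and set $\Delta=n/(qm)$. Translate the structure above so that $0$ is the boundary of a reference cell. Divide $[0,n]$ into $q$ segments of $m$ periods each. On segment $j$, description $i$ sends the component of the label that belongs to $\mathcal A_{\pi_j(i)}$, where $\pi_j$ is a permutation.

By (3), each description takes at most $m+4M+1$ values on a segment, and hence at most $n$ values in all. When all descriptions arrive, their centroid identifies the segment. The permutation can then be undone, so the central distortion is that of [5] at step $\Delta$. The permutations are supplied by the following proposition.

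**Proposition 3.1.** *Let $u_0,\ldots,u_{K-1}$ be functions on a probability space with $|u_i|\le b$ and $|\sum_iu_i|\le b$. Let $\bar D_\kappa$ be the mean of $\|\bar u_S\|^2$ over all $\kappa$-subsets. Let $\mathcal S$ be a nonempty family of nonempty proper subsets, and let $0<t\le1$. There are permutations $\pi_1,\ldots,\pi_q$ such that for every $S\in\mathcal S$, with $\kappa=|S|$,*
$$
\frac1q\sum_{j=1}^q\|\bar u_{\pi_j(S)}\|^2\le\bar D_\kappa+16\,\theta b^2\Big(t+\frac{\ln|\mathcal S|}{qt}\Big).
$$

The proof is in Appendix A.

**Theorem 3.2.** *Let $\mathcal S$ be a family of nonempty proper subsets with $2\le|\mathcal S|\le e^q$. The permutations can be chosen so that*
$$
D_S\le\Big(1+1536M^2\sqrt{q^{-1}\ln|\mathcal S|}\Big)\bar D_{|S|}\qquad\text{for all }S\in\mathcal S .
$$

*Proof.* Apply Proposition 3.1 with $b=2M\Delta$ and $t=\sqrt{q^{-1}\ln|\mathcal S|}$, and use $\theta\Delta^2\le12\bar D_\kappa$. ∎

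Suppose that $M$ is fixed and $\ln|\mathcal S|=o(n)$. Taking $q=\lceil\sqrt{n\ln|\mathcal S|}\rceil$ and $m=\lfloor n/q\rfloor-4M-1$ gives
$$
\Delta\to1,\qquad D_S\le(1+o(1))\bar D_{|S|}\quad\text{uniformly in }S\in\mathcal S. \tag{5}
$$
If $K=o(n)$, this covers the proper subsets of all sizes at once.

When $M=1$ and $K$ is prime, exact balance is also available. Take $q=K-1$ and $\pi_j(i)=ij\bmod K$. For $i\ne i'$, the difference $\pi_j(i)-\pi_j(i')$ runs once through the nonzero residues. By (4), all the inner products $\langle e_i,e_{i'}\rangle$ are then equal. So are all the norms $\|e_i\|$, and the quantizer is exactly balanced.

### C. Assignments with Little or No Staggering

It is convenient to describe the next two encoders as random. In each, $[0,n]$ is divided into finitely many intervals, and on each interval the output tuple is drawn from a fixed finite distribution. To make such an encoder deterministic, split each interval into sets that are symmetric about its midpoint and have measures proportional to the probabilities. This preserves the law of the tuple and each $E[X\lambda_i]$, and therefore every $D_S$.

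**Proposition 3.3.** *For $2\le\kappa<K$ and $\Delta=n/(\lfloor n\rfloor-1)$,*
$$
\rho\le\rho_{\rm bal}\le\Delta^2\Big(2-\theta+\frac3{K-\kappa}\Big).
$$
*The bound is met by a quantizer whose descriptions all have the same distribution.*

*Proof.* All descriptions use the codebook $\Delta\mathbb Z\cap[0,n]$. Write $x=(a+f)\Delta$ with $a$ an integer and $0\le f<1$. A uniformly random set of $gK$ descriptions outputs $(a+1)\Delta$, and the others output $a\Delta$. For every $\kappa$-subset, the conditional distortion is $\Delta^2\Psi(f,g)$, where
$$
\Psi(f,g)=(g-f)^2+\theta g(1-g).
$$
The minimum over $g\in[0,1]$ is $\theta/4-\theta(f-\frac12)^2/(1-\theta)$ if $|f-\frac12|\le(1-\theta)/2$, and is $\min(f,1-f)^2$ otherwise. Its integral over $f$ is $\theta(2-\theta)/12$. Rounding the minimizer to a multiple of $1/K$ costs at most $1/(4K^2)$. The bound now follows from (2). Exact balance and equality of the distributions follow from symmetry. ∎

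The next proposition shows that, for large $\kappa$, part of the gain survives at any bounded $\tau$.

**Proposition 3.4.** *If $n$, $\kappa$ and $K-\kappa$ tend to infinity and $\tau$ is bounded, then $\limsup\rho<2$.*

The proof is in Appendix B.

## IV. Evaluation of the Index Assignments

We now compare these constructions with arbitrary quantizers. We first find what the error of an accurate description must look like, and then select descriptions whose errors reinforce each other.

### A. Properties of a Single Description

Let $\lambda^*$ be the nondecreasing rearrangement of a description $\lambda$ on $[0,n]$. We call the maximal open intervals on which $\lambda^*$ is constant the *sorted cells* of $\lambda$. Their complement $B$ in $[0,n]$ is a closed null set, the *boundary set*. Let $\ell=\ell(x)$ be the length of the sorted cell containing $x$.

The entropy of $\lambda(X)$ is $\ln n-E\ln\ell$ nats. Hence $E\ln\ell\ge0$ and $E\ell\ge1$. The *excess* $\varepsilon=E\ell^2-1$ therefore satisfies
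$$
E(\ell-1)^2\le\varepsilon. \tag{6}
$$

A *profile* is an odd Lipschitz function $\phi$ on $[-\frac12,\frac12]$ such that $\phi(\frac12)=0$, $\phi\ge0$ on $[0,\frac12]$, and $\phi'\ge-1$. Its *test function* equals $w(x)=\ell\,\phi((x-c)/\ell)$ on a sorted cell with center $c$ and length $\ell$, and vanishes on the boundary set.

**Proposition 4.1.** *Let $\lambda,\lambda'$ be descriptions with boundary sets $B,B'$ and excesses $\varepsilon,\varepsilon'$. Suppose that every point of $B$ is within distance $\delta$ of $B'$. Let $w$ be the test function of a profile $\phi$ on the sorted cells of $\lambda'$. Then the error $e$ of $\lambda$ satisfies*
$$
\|e\|^2-2\langle e,w\rangle\ge\frac{1+\varepsilon}{12}+2(1+\varepsilon')\int_{-1/2}^{1/2}t\phi(t)\,dt-\delta^2 .
$$

*Proof.* The map $T(x)=x+w(x)$ is nondecreasing and takes values in $[0,n]$. Let $y$ be $\lambda^*$ clipped to $[0,n]$. The rearrangement inequality $\langle\lambda,T\rangle\le\langle\lambda^*,T\rangle$ gives $\|\lambda-T\|\ge\|\lambda^*-T\|\ge\|y-T\|$. Expanding the squares,
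$$
\|e\|^2-2\langle e,w\rangle\ge\|y-x\|^2+2\langle x,w\rangle-2\langle y,w\rangle .
$$
Since $y$ is constant on the sorted cells of $\lambda$, the first term on the right is at least $(1+\varepsilon)/12$. The second equals $2(1+\varepsilon')\int t\phi$.

For the third, let $W(x)=\int_0^xw$. This function vanishes on $B'$. Since $|\phi(t)|\le\frac12-|t|$, we have $|w(x)|\le{\rm dist}(x,B')$, and so $|W|\le\delta^2/2$ on $B$. The measure $dy$ is supported on $B$ and has mass at most $n$. Integration by parts gives $-2\langle y,w\rangle=\frac2n\int W\,dy\ge-\delta^2$. ∎

Taking $\lambda'=\lambda$ and $\phi=0$ gives
$$
12\|e\|^2\ge1+\varepsilon\ge1. \tag{7}
$$
Next, let $0<\eta\le\frac12$ and take $\phi(t)=\min\{(1-\eta)t/\eta,\ \frac12-t\}$ for $t\ge0$. Then $2\int t\phi=(1-\eta^2)/12$ and $\|w\|^2=(1+\varepsilon')(1-\eta)^2/12$. Consequently,
$$
\|e\|^2-2\langle e,w\rangle-\frac{\eta}{1-\eta}\|w\|^2\ge\frac{2-\eta+\varepsilon}{12}-\delta^2 . \tag{8}
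$$
We will combine (8) with the inequality, valid for every $f$,
$$
-2\langle f,w\rangle-\frac{\eta}{1-\eta}\|w\|^2\le\frac{1-\eta}{\eta}\|f\|^2 . \tag{9}
$$

As a first consequence, suppose that $\kappa\ge2$ and that the descriptions are unstaggered, in the sense that they have the same distribution. They then have the same sorted cells. Averaging (8) with $\eta=\theta$ and $\delta=0$, and applying (9) and (1), shows that the mean of $D_S$ is at least $\theta(2-\theta)/12$. Proposition 3.3 is therefore asymptotically optimal among unstaggered quantizers.

The test functions depend on the description. The next two propositions replace them by subspaces that do not.

**Proposition 4.2.** *Let $\Pi$ be the orthogonal projection onto the step functions on $d$ equal subintervals of $[0,n]$. For every description and every $0<\eta\le\frac12$,*
$$
\|e\|^2+\frac{1-\eta}\eta\|\Pi e\|^2\ge\frac{2-\eta}{12}-\frac{2n\|e\|}{\eta d}.
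$$

*Proof.* Use (8) with $\lambda'=\lambda$ and $\delta=0$. The function $w$ is $(1/\eta)$-Lipschitz, so $\|w-\Pi w\|\le n/(\eta d)$. Write $\langle e,w\rangle=\langle\Pi e,w\rangle+\langle e,w-\Pi w\rangle$ and apply (9) to $f=\Pi e$. ∎

For a description whose distortion is close to $1/12$, a much smaller subspace suffices.

**Proposition 4.3.** *Divide $[0,n]$ into equal segments of length $m\ge2$. Let $\Pi$ project onto the space, of dimension $2n/m$, of functions that are linear combinations of $\sin2\pi x$ and $\cos2\pi x$ on each segment. If a description satisfies $12\|e\|^2\le1+(100m)^{-2}$, then $\|\Pi e\|\ge1/10$.*

The proof is in Appendix C.

### B. Selection of an Unfavorable Subset

We use two ways of selecting descriptions. The first is geometric.

**Proposition 4.4.** *Let $z_0,\ldots,z_{K-1}\in\mathbb R^d$, and suppose that at least $\beta K>0$ of these vectors have norm at least $\sigma>0$. For $1\le\kappa<K$ there is a $\kappa$-subset $S$ with*
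$$
\Big\|\sum_{i\in S}z_i\Big\|^2\ge\frac{\beta^2\sigma^2}{3500}\,k\min\Big(k,\frac\Lambda d\Big).
$$

The proof is in Appendix D. Applying the proposition to $z_i=\Pi e_i$ and using $\theta\kappa^2\le k$ gives
$$
\frac1\theta\max_{|S|=\kappa}D_S\ge\frac{\beta^2\sigma^2}{3500}\min\Big(k,\frac\Lambda d\Big). \tag{10}
$$

The second way is to find many descriptions with nearly the same boundary set. By (8), an error $\delta$ in the boundaries is harmless if $\delta^2\le\varepsilon/12$. A small excess thus demands high precision, but it also confines the boundary set. The two effects cancel in the following count.

**Proposition 4.5.** *The set of all descriptions can be divided into at most $2^{88n}$ classes with the following property. Each class has a number $\delta$ such that any two members satisfy the hypothesis of Proposition 4.1 with this $\delta$, and every member satisfies $\delta^2\le\varepsilon/12+4^{-n}$.*

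The proof is in Appendix E.

### C. Performance Analysis for the Worst Subset

**Theorem 4.6.** *Consider a uniform source and the averaging decoder. Along any sequence of parameters with $n=2^R\to\infty$, $\kappa\ge2$ and $K-\kappa\to\infty$, the following hold.*

*(a) $1\le\rho\le2-\theta+o(1)$.*

*(b) $\rho\to1$ if and only if $\tau\to0$.*

*(c) If $\kappa\to\infty$, then $\rho\to2$ if and only if $\tau\to\infty$.*

*(d) If $\kappa$ is fixed and $K\ge2^{90n}$, then $\rho\to2-1/\kappa$.*

*Proof.* (a) The lower bound follows from (1) and (7). The upper bound is Proposition 3.3.

(b) If $\tau\to0$, apply (5) with $M=1$ to the family of all $\kappa$-subsets. By (4) and (2), $\rho\to1$.

Conversely, suppose that $\tau\ge\tau_0>0$ along a subsequence, and that there are quantizers with $12\max_SD_S/\theta\to1$. By (1) and (7), the numbers $12\|e_i\|^2-1$ are nonnegative and their mean tends to zero. Fix $m_0\ge2$ and apply Proposition 4.3 with $\lfloor n/m_0\rfloor$ segments. Eventually at least half of the descriptions have $\|\Pi e_i\|\ge1/10$, where $\Pi$ has rank $d\le2n/m_0$. Put $c_0=1/(400\cdot3500)$. Passing to a further subsequence, we have two cases.

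If $\kappa\to\infty$, then $k\to\infty$, and (10) gives $\liminf\max_SD_S/\theta\ge c_0\tau_0m_0/2$. This is a contradiction when $m_0$ is large.

If $\kappa$ is constant, fix an integer $L>\max(\kappa,1/c_0)$ and take $m_0\ge2\kappa L/\tau_0$. For $K\ge 2L$ we have
$$
\ln\binom KL\ge\ln K\ge\frac{\tau_0n}\kappa\ge Ld .
$$
Proposition 4.4, with $L$ in place of $\kappa$, gives a set $F$ of size $L$ with $\|\bar e_F\|^2\ge c_0$. By (1), (2) and (7), some $\kappa$-subset of $F$ has
$$
D_S\ge\frac1{12}\Big(\frac1\kappa-\frac1L\Big)+\frac{c_0}2\ge\frac\theta{12}+\frac{c_0}4 .
$$
This is again a contradiction.

(c) Proposition 3.4, applied to a subsequence, shows that $\tau\to\infty$ is necessary. Now let $\tau\to\infty$. Suppose that along a subsequence there are quantizers with $12\max_SD_S/\theta\le2-4\eta$, for a fixed $\eta\in(0,\frac14]$. By (1), the mean of $12\|e_i\|^2$ is at most $2-4\eta$. By Markov's inequality, at least $\eta K/2$ descriptions have $12\|e_i\|^2\le2-3\eta$. For these, Proposition 4.2 with $d=\lceil24n/\eta^2\rceil$ gives $\|\Pi e_i\|^2\ge\eta^2/12$. Both $k$ and $\Lambda/d$ tend to infinity, so (10) gives $\max_SD_S/\theta\to\infty$. This contradiction and (a) prove that $\rho\to2$.

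(d) By Proposition 4.5, every quantizer has a set $F$ of $L\ge2^{2n}$ descriptions in one class. For large $n$ we have $L>\kappa$. Let $\eta=\theta_L$, and build the test function in (8) on the sorted cells of one member of $F$. For every $i\in F$,
$$
\|e_i\|^2-2\langle e_i,w\rangle-\frac\eta{1-\eta}\|w\|^2\ge\frac{2-\eta}{12}-4^{-n}.
$$
Average over $F$, apply (9) to $f=\bar e_F$, and multiply by $\eta$. By (1),
$$
\max_{|S|=\kappa}D_S\ge\theta_L\Big(\frac{2-\theta_L}{12}-4^{-n}\Big).
$$
Both $\theta_L$ and $\theta$ tend to $1/\kappa$. Together with (a), this proves (d). ∎

The theorem also limits time sharing. Suppose that $T$ quantizers are used in rotation and each $D_S$ is averaged over time. Placing them side by side gives a single quantizer on $[0,Tn]$, with rate at most $\log_2(Tn)$ and the same distortions. Under the assumptions of the theorem, the full gain therefore requires $\ln\binom K\kappa=o(T2^R)$.

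### D. Performance Analysis for Exactly Balanced Descriptions

Under exact balance, the threshold no longer depends on $\kappa$.

**Theorem 4.7.** *Consider a uniform source and the averaging decoder. Let $n\to\infty$ and $K\to\infty$, with $2\le\kappa\le K/2$. Then $\rho_{\rm bal}\to1$ if and only if $K/n\to0$. If $K/n\to\infty$, then $\rho_{\rm bal}=2-\theta+o(1)$.*

*Proof.* Suppose that $K/n\to0$, and let $p$ be the least prime with $p\ge K$. By the prime number theorem, $p/K\to1$. Use the exactly balanced $p$-description quantizer of Section III-B with $m=\lfloor n/(p-1)\rfloor-5$, and keep $K$ of its descriptions. Then $\Delta\to1$ and $\theta_p/\theta\to1$, so (4) gives $\rho_{\rm bal}\to1$.

For the lower bounds, take any exactly balanced quantizer, and let $\bar e$ be the mean of all its errors. We have $\|e_i\|^2=D_1$ and $\langle e_i,e_j\rangle=\gamma$ for $i\ne j$, for some constants $D_1$ and $\gamma$. The Gram matrix of the vectors $e_i-\bar e$ has largest eigenvalue $D_1-\gamma\le2D_1$. Hence every projection $\Pi$ of rank $d$ satisfies
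$$
\frac1K\sum_i\|\Pi e_i\|^2\le\|\bar e\|^2+\frac{2D_1d}K . \tag{11}
$$
Moreover, by (1), every $\kappa$-subset has
$$
\frac{D_S}\theta=D_1+\frac{1-\theta}\theta\|\bar e\|^2. \tag{12}
$$

If $12D_S/\theta\to1$, then (7) and (12) give $D_1\to1/12$ and $\|\bar e\|\to0$. For each fixed $m_0\geq2$, Proposition 4.3 and (11) give $1/100\le o(1)+4D_1n/(m_0K)$. Since $m_0$ is arbitrary, $K/n\to0$.

Finally, let $K/n\to\infty$. By (12) we may assume $D_1\le1$. Fix $\eta_0\in(0,\frac12]$, and average Proposition 4.2 over the descriptions with $\eta=\max(\theta,\eta_0)$ and $d=\lceil\sqrt{Kn}\rceil$. By (11) and (12),
$$
\frac{D_S}\theta\ge D_1+\frac{1-\eta}\eta\|\bar e\|^2\ge\frac{2-\theta-\eta_0}{12}-o(1).
$$
Letting $\eta_0\to0$ and using Proposition 3.3 completes the proof. ∎

## V. Conclusion

For a uniform source and the averaging decoder, in the asymptotic regime considered here, the staggered gain can be guaranteed to every subset exactly when the number of side levels dominates the logarithm of the number of subsets. In that range, permuting the $A_{K-1}$-based assignment along the source axis is asymptotically optimal among all scalar quantizers. At the opposite extreme, a single unstaggered codebook is asymptotically optimal, and the guarantee costs up to 3 dB.

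We have not determined the value of $\rho$ at intermediate $\tau$, and the constant $90$ in Theorem 4.6(d) is not optimized. Other decoders, nonuniform sources and vector quantizers are not covered by our results.

## Appendix A: Proof of Proposition 3.1

Choose the permutations independently and uniformly. We use Hoeffding's bound [12]: if $Y$ is the sum of $k$ numbers drawn without replacement from a list in $[-b,b]$, then $Ee^{s(Y-EY)}\le e^{kb^2s^2/2}$ for all real $s$.

Fix $S$, $j$ and a point $x$. Write $\bar u_{\pi_j(S)}(x)=\bar u(x)+V$, where $\bar u$ is the mean of all the $u_i$. Apply Hoeffding's bound to the smaller of $\pi_j(S)$ and its complement. By (2), $Ee^{sV}\le e^{vs^2/2}$ with $v=2\theta b^2$. Integrating this inequality over $s\sim N(0,1/(2v))$ gives $Ee^{V^2/(4v)}\le\sqrt2$. Also $\bar u^2\le b^2/K^2\le v/2$. Therefore
$$
Ee^{(\bar u+V)^2/(8v)}\le e^{1/8}\sqrt2<2 .
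$$
By Jensen's inequality in $x$, the nonnegative variable $Y_{S,j}=\|\bar u_{\pi_j(S)}\|^2/(16\theta b^2)$ satisfies $Ee^{Y_{S,j}}\le2$. For $y\ge0$ and $0<t\le1$ we have $e^{ty}\le1+ty+t^2(e^y-1)$. Hence $Ee^{t(Y_{S,j}-EY_{S,j})}\le e^{t^2}$, and
$$
E\sum_{S\in\mathcal S}\exp\Big(t\sum_{j=1}^q(Y_{S,j}-EY_{S,j})\Big)\le|\mathcal S|e^{qt^2}.
$$
For some choice of permutations, every term of the sum over $S$ is at most the right side. Taking logarithms proves the proposition. ∎

## Appendix B: Proof of Proposition 3.4

Let $\tau\le A$. Fix a large integer $m$ and put $\eta=m^{-3/2}$. Divide $[0,n]$ into $q=\lfloor(n-1)/(2m+1)\rfloor$ equal segments. We rescale so that each segment has length $2m+1$; the scale factor tends to one.

Each half of a segment carries a *fine* grid of $m+1$ equal steps and a *coarse* grid of $m$ equal steps. On each segment, the descriptions are split into groups of sizes $K_+=\lceil K/2\rceil$ and $K_-=\lfloor K/2\rfloor$. One group uses the fine grid on the first half and the coarse grid on the second. The other group does the reverse. Every description has at most $q(2m+1)+1\le n$ values.

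Let $G$ be the set of points whose fractional position lies in $[\frac18,\frac38]$ within their fine step and in $[\frac58,\frac78]$ within their coarse step. At relative position $t\in[0,1]$ in a half segment, these fractional positions are $\{(m+1)t\}$ and $\{mt\}$. By Weyl's criterion, the pair becomes uniform on the unit square as $m\to\infty$. So $G$ has relative measure at least $1/20$ for large $m$.

Outside $G$, both groups have the target $y=x$. On $G$, the group using the fine grid has target $x-\eta$ and the other has target $x+\eta$. Suppose that a group's target $y$ lies between its adjacent grid points $a<a'$. A uniformly random subset of the group outputs $a'$ and the rest output $a$, with the size of the subset chosen to bring the group mean closest to $y$. The two groups draw independently. Each output then has mean $y+O(1/K)$ and variance $(y-a)(a'-y)+O(1/K)$.

With $y=x$ everywhere, the mean of $(y-a)(a'-y)$ over a segment would be
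$$
\frac1{12}\Big[\Big(\frac{2m+1}{2m+2}\Big)^2+\Big(\frac{2m+1}{2m}\Big)^2\Big]=\frac16+O(m^{-2}).
$$
For large $m$, the shift on $G$ stays within the same step and lowers this product by at least $\eta/8$. On every segment, both groups therefore have mean variance at most
$$
\bar V=\frac16+O(m^{-2})-\frac\eta{160}+O(1/K).
$$

Suppose that $S$ has $\kappa_+$ and $\kappa_-$ members in the two groups of a segment. The mean conditional variance of its reconstruction on that segment is at most
$$
\frac{\bar V}{\kappa^2}\sum_\pm\frac{\kappa_\pm(K_\pm-\kappa_\pm)}{K_\pm-1}\le(1+O(1/K))\,\theta\bar V,
$$
because $\sum_\pm\kappa_\pm^2/K_\pm\ge\kappa^2/K$. Its squared conditional bias is at most $2\eta^2(\kappa_+-\kappa_-)^2/\kappa^2+O(K^{-2})$.

We choose the groups by applying Proposition 3.1 to constants $u_i=\pm1$, with $b=t=1$. For every $S$, the mean of $(\kappa_+-\kappa_-)^2/\kappa^2$ over the segments is then at most $\theta(18+16\Lambda/q)$. Here $\Lambda/q\le(2m+1)A+o(1)$, and $K^{-2}=o(\theta)$ by (2). Altogether,
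$$
\limsup\rho\le2-\tfrac3{40}m^{-3/2}+C(1+A)m^{-2}
$$
for an absolute constant $C$. This is less than $2$ when $m$ is large. ∎

## Appendix C: Proof of Proposition 4.3

By (7), $\varepsilon\le(100m)^{-2}$. Apply Proposition 4.1 with $\lambda'=\lambda$, $\delta=0$ and $\phi(t)=\sin(2\pi t)/(2\pi)$, for which $\int t\phi=1/(4\pi^2)$. This gives
$$
-\langle e,w\rangle\ge\frac1{4\pi^2}-\frac{(100m)^{-2}}{24}\ge0.025 .
$$

We approximate $w$ within the range of $\Pi$. In each closed segment $J$, choose $a_J\in B\cap J$ if this set is nonempty, and any $a_J$ otherwise. On $J$ put $\tilde w(x)=-\sin(2\pi(x-a_J))/(2\pi)$, and let $v_J=\int_J|\ell(x)-1|\,dx$. We claim that almost everywhere on $J$,
$$
|w-\tilde w|\le2|\ell-1|+2v_J. \tag{13}
$$

If $J$ misses $B$, then $\ell\ge2$ on $J$, and (13) follows from $|w-\tilde w|\le(\ell+1)/(2\pi)$. Otherwise, the sorted cell of $x$ has an endpoint $b\in J$, and $w(x)=-\ell\sin(2\pi(x-b)/\ell)/(2\pi)$. The number $|b-a_J|$ is the sum of the lengths of the sorted cells between $b$ and $a_J$. Every length satisfies
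$$
{\rm dist}(\ell,\mathbb Z)\le\min(\ell,|\ell-1|)\le2\ell|\ell-1|. \tag{14}
$$
Thus ${\rm dist}(b-a_J,\mathbb Z)\le2v_J$. Changing the amplitude, the frequency and the phase of $w$ to those of $\tilde w$ costs at most $|\ell-1|/(2\pi)$, $|\ell-1|$ and $2v_J$, respectively. This proves (13).

By (6) and the Cauchy–Schwarz inequality, $\|w-\tilde w\|\le(2+2m)\sqrt\varepsilon\le0.03$. Since $\|e\|\le0.3$, we obtain $-\langle e,\tilde w\rangle\ge0.016$. The function $\tilde w$ lies in the range of $\Pi$ and has norm at most $1/(2\pi)<0.16$. Hence $\|\Pi e\|\ge1/10$. ∎

## Appendix D: Proof of Proposition 4.4

Define $s,t>0$ by $s^2=\ln(eK/k)$ and $t^2=s^2/(s^2+2d)$. Let $g$ be a standard Gaussian vector in $\mathbb R^d$, and let $h=g/\|g\|$. From $(s+u)^2/2\le s^2+u^2$ we get $P(g_1\ge s)\ge e^{-s^2}/(2\sqrt2)$. Independently, $\sum_{j\ge2}g_j^2\le2d$ with probability at least $1/2$. Therefore
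$$
P(h_1\ge t)\ge\frac{e^{-s^2}}{4\sqrt2}\ge\frac k{17K}.
$$
By rotation invariance and averaging, there are a unit vector $h$ and a set $F_+$ of $r=\lceil\beta k/17\rceil\le k$ indices on which $v_i=\langle z_i,h\rangle\ge\sigma t$.

If fewer than $r$ indices have $v_i\le0$, then at least $\kappa$ have $v_i>0$. We can then extend $F_+$ to a $\kappa$-subset with $\sum_Sv_i\ge r\sigma t$.

Otherwise, let $F_-$ consist of $r$ indices with $v_i\le0$. Since $r\le K-\kappa$, there is a set $F_0$ of $\kappa-r$ indices outside $F_+\cup F_-$. The sums of $v_i$ over $F_0\cup F_+$ and over $F_0\cup F_-$ differ by at least $r\sigma t$.

In both cases, some $\kappa$-subset has $\|\sum_Sz_i\|\ge\beta k\sigma t/34$. The proposition follows from $t^2\ge\frac13\min(1,s^2/d)$ and $ks^2\ge\Lambda$. ∎

## Appendix E: Proof of Proposition 4.5

Given a description, let $\delta$ be the largest of the numbers $2^{-j}$, $0\le j\le\lceil n\rceil$, with $\delta^2\le\varepsilon/12$. If there is none, take $\delta=2^{-\lceil n\rceil}$. Then $\delta^2\le\varepsilon/12+4^{-n}$, and either $\delta=1$ or $\varepsilon<48\delta^2$. Let
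$$
Z=\{j\ge0:\ [j\delta,(j+1)\delta)\cap B\ne\emptyset\}.
$$
We classify descriptions by the pair $(\delta,Z)$. Within a class, each boundary point of one member is within $\delta$ of the boundary set of any other. It remains to count the classes.

For $\delta=1$ there are at most $2^{n+1}$ sets $Z$. Let $\delta<1$. By (6) and (14), summing over the sorted cells,
$$
\sum\min(\ell,|\ell-1|)\le2n\sqrt\varepsilon\le14\delta n. \tag{15}
$$
All the intervals indexed by $Z$, except possibly the last, lie in $[0,n]$ and within distance $\delta$ of $B$. Hence $(|Z|-1)\delta\le\sum\min(\ell,2\delta)$. At most $2n$ sorted cells have $\ell\ge\frac12$, and by (15) the others have total length at most $14\delta n$. Thus $|Z|-1\le18n$.

Since $0\in Z$, the set $Z$ is determined by the gaps $g$ between its consecutive elements. Let $r(g)$ be the distance from $g$ to $\{0,1/\delta\}$, which is an integer. A gap $g=1$ has $r(g)\le1$. Each gap $g\ge2$ corresponds to a distinct sorted cell with $|\ell-g\delta|\le\delta$, so that $r(g)\le1+\min(\ell,|\ell-1|)/\delta$. By (15), $\sum r(g)\le32n$.

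Encode each gap by two bits that specify whether it equals $r$, $1/\delta+r$ or $1/\delta-r$, followed by $r$ in unary, using $r+1$ bits. The whole sequence takes at most $3\cdot18n+32n=86n$ bits. There are therefore at most $2^{86n+1}$ sets $Z$ for each $\delta$, and at most $(n+2)2^{86n+1}\le2^{88n}$ classes. ∎
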